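\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\cube}{\{0,1\}^n}
\newcommand{\BNN}{\operatorname{BNN}}
\newcommand{\kBNN}{k\text{-}\!\operatorname{BNN}}
\newcommand{\BV}{\operatorname{BV}}
\newcommand{\IP}{\mathrm{IP}}
\newcommand{\MAJ}{\mathrm{MAJ}}
\newcommand{\E}{\mathbb E}

\title{Voting and Rigidity in Boolean\\ Nearest-Neighbour Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove exponential lower bounds on the number of Boolean prototypes that a
$k$-nearest-neighbour rule needs to compute explicit functions, with no
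restriction on $k$. The main tool is a rigidity property: the distance at
which the vote is decided cannot change along a cube edge on which the
function changes.

Two real prototypes suffice for any linear threshold function. We construct
one that needs $2^{\Omega(n)}$ Boolean prototypes for every $k$. For random
integer weights of size at most $M\leq2^{cn}$, the number needed with the best
choice of $k$ lies between $M$ and $M^2$, up to factors polynomial in $n$.
Symmetric threshold functions, which can be exponentially hard for $k=1$,
have polynomial-size representations once voting is allowed.

For almost every Boolean function, the prototypes must occupy asymptotically
at least half of the cube, whatever the value of $k$. The constant is best
possible, and this answers a question of Anthony.

Finally, we allow ties in distance to affect the vote. The inner product
function needs $2^{\Omega(n^{1/5})}$ Boolean prototypes for every $k$ when tied
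prototypes all vote, or share their votes. A superpolynomial bound persists for
real prototypes with up to $(1/4-\varepsilon)\log_2n$ bits per coordinate. If
ties are instead broken by a fixed order, polynomial size suffices.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:introduction}

A $k$-nearest-neighbour rule stores labelled prototypes and gives each point
the label that wins a vote among the $k$ prototypes closest to it. We consider
rules on $\cube$ whose prototypes are themselves Boolean, as they are when the
rule stores examples. For $k=1$ such rules can be very inefficient. A linear
threshold function needs only two real prototypes, but it may need
exponentially many Boolean ones \cite[Theorem~4]{HLT22}. Our subject is how
much of this inefficiency can be removed by voting, when $k$ may be chosen
freely.

Hajnal, Liu, and Tur\'an \cite{HLT22} proved a linear lower bound for the inner
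product function, valid for real prototypes and every $k$, and asked for
superpolynomial bounds. DiCicco, Podolskii, and Reichman \cite{DPR25} obtained
the bound $2^{\Omega(n/k)}$, which gives nothing once $k$ is linear in $n$. They
also showed that a superpolynomial bound for unrestricted $k$ would be a
breakthrough in circuit complexity. This is so for real prototypes, and also
for Boolean prototypes if variables may be duplicated and fixed. We know of no
earlier superpolynomial bound for an explicit function that holds for every
$k$, even with Boolean prototypes.

Anthony \cite{Ant26} studied Boolean prototypes in detail for $k=1$. He
expressed the complexity of symmetric threshold functions by covering numbers.
He also showed that a random function needs about $2^{n-1}$ or about $2^n$
prototypes, each with positive limiting probability. For general $k$, he
obtained the almost-all bound $(0.227\ldots-o(1))2^n$ by counting. He left open
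the best constant in that bound, and the effect of voting on particular
functions such as thresholds \cite[Section~9]{Ant26}.

We start from a constraint that holds for every $k$. Each point has a
\emph{radius}, the least distance within which one label has enough prototypes
to win. Adjacent points with different function values have the same radius
(Theorem~\ref{thm:radius}). On a large connected set of such edges, therefore,
the rule only counts the prototypes in a ball of fixed radius. Our lower bounds
are stated for $\BV(f)$, the least number of Boolean prototypes over all $k$
and all rules whose outcome does not depend on how ties in distance are broken.
This model contains the Boolean models of \cite{HLT22,DPR25,Ant26}.

The first application shows that voting does not close the gap between real
and Boolean prototypes. There is an explicit linear threshold function $f_n$
with
\[
 \BV(f_n)=2^{\Omega(n)}
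\]
(Theorem~\ref{thm:explicit}). For typical weights the cost is governed by their
size. If they are chosen independently from $\{1,\ldots,M\}$, where
$M\leq2^{cn}$, and the threshold is half their sum, then with probability
tending to one
\[
 cMn^{-3/2}\leq\BV(f)\leq CM^2n^4
\]
(Theorem~\ref{thm:random-weights}). The upper bound holds for all weights in
this range. In particular, voting reduces the complexity of symmetric threshold
functions from as much as $(5/4)^{n-o(n)}$ to $O(n^4)$.

The second application is to a uniformly random Boolean function. We show that
the best constant in Anthony's simultaneous bound is $1/2$. In his model, every
$k\geq2$ requires $(1-o(1))2^n$ prototypes, so his two-point limit law also
describes the minimum over all $k$ (Theorem~\ref{thm:random}).

If tied prototypes all vote, or share the remaining votes, the argument for a
constant radius no longer applies. The distance to the $k$th neighbour still
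takes few values on a large rectangle, and this gives the bound
$2^{\Omega(n^{1/5})}$ for inner product, for every $k$
(Theorem~\ref{thm:ties}). The same proof answers the question of Hajnal, Liu,
and Tur\'an for prototypes in $[0,1]^n$ on a grid of spacing at least
$n^{-1/4+\varepsilon}$. It does not do so for arbitrary real prototypes. Our
bounds do not survive duplication of variables, which is why they avoid the
obstacle identified in \cite{DPR25}.

Section~\ref{sec:definitions} fixes the definitions and
Section~\ref{sec:radius} proves the structural results.
Sections~\ref{sec:thresholds} and~\ref{sec:random} treat threshold functions
and random functions. Section~\ref{sec:ties} concerns ties and precision, and
Section~\ref{sec:open} lists open problems.

\section{Definitions and notation}
\label{sec:definitions}

Write $[n]=\{1,\ldots,n\}$, let $d_H$ be Hamming distance, and let $B(x,r)$ be
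the closed Hamming ball of radius $r$ about $x$. The letters $c,C$, with or
without subscripts, denote positive absolute constants. The binary entropy
function is $H_2$. For real $\gamma$, put
$e(\gamma)=\exp(2\pi\mathrm i\gamma)$, and let $\|\gamma\|$ be the distance
from $\gamma$ to the nearest integer. For $x,y\in\{0,1\}^\ell$, put
$\IP(x,y)=\sum_ix_iy_i\bmod2$.

Let $P,N\subseteq\cube$ be disjoint sets of prototypes, labelled $1$ and $0$
respectively, and let $1\leq k\leq|P|+|N|$. A \emph{selection} at $x$ consists
of the first $k$ prototypes in some ordering by non-decreasing distance from
$x$. It votes $1$ if at least $k/2$ of its members lie in $P$, and votes $0$
otherwise. We call $(P,N,k)$ a \emph{voting representation} of $f$ if, for
every $x$, every selection at $x$ votes $f(x)$. Its size is $|P|+|N|$, and
$\BV(f)$ is the least size of a voting representation of $f$.

A voting representation is \emph{separated} if there is only one selection at
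each point. The Boolean $k$-nearest-neighbour representations of
\cite{HLT22,Ant26} are the voting representations when $k=1$, and the separated
ones when $k\geq2$. Write $\kBNN(f)$ for their least size, or $+\infty$ if there
is none, and write $\BNN(f)$ when $k=1$. Then
\[
 \BV(f)\leq\kBNN(f)\qquad\text{for every }k.
\]

As in \cite{DPR25}, a vote can be read as a comparison of two order statistics.
Put $h_1=\lceil k/2\rceil$ and $h_0=\lfloor k/2\rfloor+1$. Thus $h_0+h_1=k+1$,
and a selection votes $a$ precisely when it has at least $h_a$ members labelled
$a$. Let $r_a(x)$ be the least $r$ for which $B(x,r)$ contains at least $h_a$
prototypes labelled $a$, or $+\infty$ if there is no such $r$. At least one of
$r_0(x),r_1(x)$ is finite.

\begin{lemma}\label{lem:order}
The triple $(P,N,k)$ is a voting representation of $f$ if and only if
$r_{f(x)}(x)<r_{1-f(x)}(x)$ for every $x\in\cube$.
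\end{lemma}

\begin{proof}
Suppose that, in an ordering by distance from $x$, the $h_a$th prototype
labelled $a$ is preceded by fewer than $h_{1-a}$ prototypes of the other label.
Its position is then at most $h_0+h_1-1=k$, so the selection votes $a$. If
$r_a(x)<r_{1-a}(x)$, this happens in every ordering. If $r_0(x)=r_1(x)$, then
for each $a$ it happens in an ordering that breaks ties in favour of $a$, so
two selections disagree.
\end{proof}

\section{The radius of a vote}
\label{sec:radius}

Following \cite{Ant26}, call a cube edge $xy$ \emph{bichromatic} if
$f(x)\ne f(y)$. The \emph{bichromatic components} of $f$ are the components of
the graph on $\cube$ formed by these edges. A component is \emph{non-trivial}
if it contains an edge. Let $\chi(x)=\sum_ix_i\bmod2$. An edge is bichromatic
precisely when $f\oplus\chi$ is constant on it, so the bichromatic components
are the components of the two level sets of $f\oplus\chi$.

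\begin{theorem}[Constant radius]\label{thm:radius}
Let $(P,N,k)$ be a voting representation of $f$, and let $\mathcal C$ be a
non-trivial bichromatic component. There is an integer $0\leq\rho\leq n-1$,
the radius of $\mathcal C$, such that
\[
 r_{f(x)}(x)=\rho,\qquad r_{1-f(x)}(x)=\rho+1
 \qquad(x\in\mathcal C).
\]
If the representation is separated, then $B(x,\rho)$ contains exactly $k$
prototypes for every $x\in\mathcal C$.
\end{theorem}

\begin{proof}
Since $f$ is not constant, $r_0$ and $r_1$ are finite. For adjacent $x,y$ we
have $B(x,r)\subseteq B(y,r+1)$, so each $r_a$ changes by at most one along an
edge. Let $xy$ be an edge with $f(x)=1$ and $f(y)=0$. By Lemma~\ref{lem:order}
and the integrality of distances,
\[
 r_1(x)+1\leq r_0(x)\leq r_0(y)+1\leq r_1(y)\leq r_1(x)+1.
\]
Equality holds throughout. The first assertion follows because $\mathcal C$ is
connected.

Now suppose that the representation is separated. Let $x\in\mathcal C$ and put
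$a=f(x)$. The selection at $x$ has at least $h_a$ members labelled $a$, so it
contains a prototype at distance at least $\rho$. It has fewer than $h_{1-a}$
members of the other label, so it omits a prototype at distance at most
$\rho+1$. Every selected prototype is strictly closer than every omitted one.
Hence the selection is the set of prototypes in $B(x,\rho)$.
\end{proof}

For $k=1$, similar inequalities occur in \cite[proof of Theorem~4(c)]{HLT22},
and the case $k=1$, $\rho=0$ is \cite[Proposition~4.1]{Ant26}. With a single
neighbour the condition is also sufficient.

\begin{corollary}\label{cor:one}
A non-empty set $S\subseteq\cube$, labelled by $f$, represents $f$ with $k=1$
if and only if $d_H(\,\cdot\,,S)$ is constant on every bichromatic component.
\end{corollary}

\begin{proof}
Necessity is Theorem~\ref{thm:radius}. Conversely, the distance to $S$ decreases
at every step of a shortest path from $x$ to a nearest prototype. No edge of the
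path is then bichromatic, so that prototype has label $f(x)$.
\end{proof}

\begin{corollary}\label{cor:parity}
If $n$ is a power of two, then $\kBNN(\chi)\geq2^n$ for every $k$.
\end{corollary}

\begin{proof}
The whole cube is one bichromatic component of $\chi$, so the case $k=1$ follows
from Corollary~\ref{cor:one}; it is \cite[Proposition~3(b)]{HLT22}. For a
separated representation of size $m$, Theorem~\ref{thm:radius} and double
counting give
\[
 m\sum_{i=0}^{\rho}\binom ni=k2^n.
\]
The sum is odd, since $\rho\leq n-1$ and $\binom ni$ is even for $0<i<n$. Thus
$2^n$ divides $m$.
\end{proof}

The last proof depends on separation and on the arithmetic of $n$. The next
consequence depends on neither. Its final step is the usual discriminator
argument for threshold circuits \cite{HMPST93}.

\begin{corollary}[The ball test]\label{cor:balls}
For $a\in\{0,1\}$, let $\nu_a$ be a probability distribution on
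$f^{-1}(a)\cap\mathcal C_a$, where $\mathcal C_a$ is a non-trivial bichromatic
component. If $|\nu_1(B)-\nu_0(B)|\leq\delta$ for every Hamming ball $B$, then
$\BV(f)\geq1/\delta$.
\end{corollary}

\begin{proof}
Take a voting representation, and choose $a$ so that the radius $\rho$ of
$\mathcal C_a$ is at most that of $\mathcal C_{1-a}$. Let $A$ be the set of
prototypes labelled $a$. By Theorem~\ref{thm:radius}, the count
$|A\cap B(x,\rho)|$ is at least $h_a$ on the support of $\nu_a$, and at most
$h_a-1$ on the support of $\nu_{1-a}$. Taking expectations gives
\[
 1\leq\sum_{p\in A}\bigl(\nu_a(B(p,\rho))-\nu_{1-a}(B(p,\rho))\bigr)
 \leq\delta|A|.\qedhere
\]
\end{proof}

\begin{example}\label{ex:padded}
Let $n=2\ell+2$, let $g(z,x,y)=\MAJ(z_1,z_2,\IP(x,y))$, and put
$f=g\oplus\chi$. The level sets of $g$ are connected, through the faces $z=00$
and $z=11$, so they are the bichromatic components of $f$. Let $T$ be the set of
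points of even weight with $z=10$. On $T$ we have $f=g=\IP$. Let $\nu_a$ be
uniform on $T\cap f^{-1}(a)$.

A ball meets $T$ in at most $\ell+1$ disjoint rectangles, one for each distance
between $x$ and the corresponding part of the centre. The matrix
$(-1)^{\IP(x,y)}$ has norm $2^{\ell/2}$, so its sum over any rectangle has
absolute value at most $2^{3\ell/2}$. This applies to every ball, including the
whole cube, and $|T|=2^{2\ell-1}$. We may therefore take
$\delta=O(\ell2^{-\ell/2})$, and $\BV(f)=\Omega(2^{n/4}/n)$.
\end{example}

\section{Linear threshold functions}
\label{sec:thresholds}

In this section $f(x)=1$ precisely when $w\cdot x\geq\theta$, where the weights
$w_i$ and the threshold $\theta$ are integers.

\begin{theorem}[An explicit threshold function]\label{thm:explicit}
There is an algorithm that, given $n$, outputs in time polynomial in $n$ the
weights and threshold of a function $f_n$ on $\cube$ with
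$\BV(f_n)=2^{\Omega(n)}$.
\end{theorem}

\begin{theorem}[Random weights]\label{thm:random-weights}
There are constants $c,C$ with the following property. Let $M=M(n)\leq2^{cn}$,
choose $w_1,\ldots,w_n$ independently and uniformly from $[M]$, and put
$\theta=\lceil\frac12\sum_iw_i\rceil$. With probability tending to one,
\[
 cMn^{-3/2}\leq\BV(f)\leq CM^2n^4.
\]
\end{theorem}

We first prove the upper bound, and then a lemma from which both lower bounds
follow.

\subsection{Small weights}

The construction uses random sampling in the manner of Bruck and Smolensky
\cite{BS92}.

\begin{proposition}\label{prop:upper}
Let $n$ be sufficiently large, let $f$ be non-constant, and suppose that
$W=\sum_i|w_i|\leq2^{n/5}$. Then $f$ has a voting representation of size
$O(W^2n^2)$. If $n$ is odd, it has a separated one of that size.
\end{proposition}

\begin{proof}
Put $L(x)=\sum_iw_i(2x_i-1)$ and $\tau=2\theta-1-\sum_iw_i$. Then
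$L\geq\tau+1$ on $f^{-1}(1)$, $L\leq\tau-1$ on $f^{-1}(0)$, and $|\tau|<W$. Put
\[
 \rho=\left\lfloor\frac{n-1}2\right\rfloor,\qquad
 b=2^{-n}\sum_{i\leq\rho}\binom ni=\frac12+o(1),\qquad
 \gamma=2^{-n}\binom{n-1}\rho=\Theta(n^{-1/2}).
\]
Define probability distributions $\mu_\pm(s)=2^{-n}(1\pm L(s)/W)$ on the cube.
The sum of $2s_i-1$ over $s\in B(x,\rho)$ is $(2x_i-1)\binom{n-1}\rho$, so
\[
 \mu_\pm(B(x,\rho))=b\pm\gamma L(x)/W.
\]

Let $h=CW^2n^2$, where $C$ is a large integer, and put
$m_\pm=\lceil h/(b\pm\gamma\tau/W)\rceil$. Then $h\leq m_\pm\leq3h$. Form $P$
from $m_+$ independent samples of $\mu_+$, and $N$ from $m_-$ independent
samples of $\mu_-$. Since $h^2=o(2^n)$, with probability tending to one no two
samples are equal or antipodal.

The expectation of $|P\cap B(x,\rho)|$ is at least $h+h\gamma/W$ if $f(x)=1$,
and at most $h+1-h\gamma/W$ if $f(x)=0$. The same holds for $N$ with the two
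cases exchanged. By Hoeffding's inequality, a deviation of $h\gamma/(2W)$ from
the mean has probability at most $2\exp(-h\gamma^2/(6W^2))\leq4^{-n}$. We may
therefore fix the samples so that, for every $x$,
\[
 f(x)=1\iff|P\cap B(x,\rho)|\geq h\iff|N\cap B(x,\rho)|<h.
\]
By Lemma~\ref{lem:order}, $(P,N,2h-1)$ is a voting representation.

For odd $n$, replace $N$ by the set of antipodes of $P$. Add $|m_+-2h|$ further
antipodal pairs, all labelled $1$ if $m_+>2h$ and all labelled $0$ otherwise.
Let $k$ be the total number of pairs. The ball $B(x,\rho)$ contains exactly one
member of each pair, so the selection at $x$ is unique. Its positive members
outnumber its negative members by $2(|P\cap B(x,\rho)|-h)$, where $P$ still
denotes the sampled set. Hence it votes $f(x)$.
\end{proof}

Thus every symmetric threshold function has a voting representation of size
$O(n^4)$, which can be taken separated when $n$ is odd. For $k=1$, the
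threshold $\lfloor n/5\rfloor$ requires $(5/4)^{n-o(n)}$ prototypes
\cite[Section~5.1]{Ant26}.

\subsection{Two levels that balls cannot distinguish}

Choose $d\geq1$ disjoint pairs $(a_j,b_j)$ of coordinates and put
$z_j=w_{a_j}-w_{b_j}$. We assume that, for some $Z>0$,
\begin{equation}\label{eq:pairs}
 |z_j|\leq Z,\qquad w_{a_j},w_{b_j}\geq2Z+6\qquad(j\in[d]).
\end{equation}
Fix values for the unpaired coordinates. For $u\in\{0,1\}^d$, let $x(u)$ be the
point with those values and with $(x_{a_j},x_{b_j})=(u_j,1-u_j)$. Then
\[
 w\cdot x(u)-\theta=z\cdot u-t
\]
for some integer $t$. Taking $u$ uniformly at random, put
$p=\Pr(z\cdot u=t)$. Finally, define
\[
 \Phi(\alpha)=\max_{s\in\{0,\pm1\}^d,\ \beta\in\mathbb R}\
 \prod_{j=1}^d|\cos\pi(\alpha z_j+\beta s_j)|,
 \qquad
 \Lambda=\int_0^1|1-e(6\alpha)|\,\Phi(\alpha)\,d\alpha.
\]

We compare the levels $z\cdot u=t$ and $z\cdot u=t-6$. The difference is six
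because a linear form with coefficients in $\{0,\pm1\}$ can detect $z\cdot u$
modulo two or modulo three. Sherstov \cite{She21} similarly uses level sets of a
linear form, in his case to fool polynomials of low degree.

\begin{lemma}\label{lem:levels}
If \eqref{eq:pairs} holds, then $\BV(f)\geq p/((d+2)\Lambda)$.
\end{lemma}

\begin{proof}
We first show that the positive points $x(u)$ with $z\cdot u=t$ lie in one
bichromatic component. Pass from one such $u$ to another by flipping each
differing coordinate once. The resulting changes in $z\cdot u$ sum to zero and
have absolute value at most $Z$. Order them by taking a positive change whenever
the running sum is below $Z$ and one remains, and a non-positive change
otherwise. All running sums then lie in $[0,2Z]$, so all the points visited are
positive. Consecutive points have a common neighbour in which the relevant pair
is $(0,0)$, and this neighbour is negative by \eqref{eq:pairs}. We obtain a
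bichromatic walk.

For the negative points with $z\cdot u=t-6$, keep the running sums in $[-2Z,0]$
and use the common neighbours with pair $(1,1)$, which are positive. Neighbours
of these two kinds also show that both components are non-trivial.

For $s\in\{0,\pm1\}^d$, the modulus of $\E\,e(\alpha z\cdot u+\beta s\cdot u)$
is the product in the definition of $\Phi$. Fourier inversion gives, for every
integer $v$,
\begin{equation}\label{eq:inversion}
 \bigl|\Pr(z\cdot u=t,\ s\cdot u=v)-\Pr(z\cdot u=t-6,\ s\cdot u=v)\bigr|
 \leq\Lambda.
\end{equation}
Taking $s=0$ shows that $p'=\Pr(z\cdot u=t-6)$ satisfies $|p-p'|\leq\Lambda$.
The lemma is trivial if $p\leq\Lambda$, so we may assume that $p,p'>0$. Let
$\nu_1$ and $\nu_0$ be the distributions of $x(u)$ conditioned on $z\cdot u=t$
and on $z\cdot u=t-6$, respectively.

For $y\in\cube$, the distance $d_H(x(u),y)$ is a constant plus $2s\cdot u$,
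where $s_j=y_{b_j}-y_{a_j}$. The form $s\cdot u$ takes at most $d+1$ values.
Hence \eqref{eq:inversion} gives $|p\nu_1(B)-p'\nu_0(B)|\leq(d+1)\Lambda$ for
every ball $B$, and so $p|\nu_1(B)-\nu_0(B)|\leq(d+2)\Lambda$. Now apply
Corollary~\ref{cor:balls}.
\end{proof}

To estimate $\Phi$, suppose that $[d]$ is partitioned into quadruples. In each
quadruple, two indices have the same value of $s_j$. Since
$|\cos A\cos B|\leq(1+|\cos(A-B)|)/2$ and $|\cos\pi\gamma|\leq1-4\|\gamma\|^2$,
we have
\begin{equation}\label{eq:quadruples}
 \Phi(\alpha)\leq\prod_{\text{quadruples }I}
 \Bigl(1-2\min_{\substack{i,j\in I\\ i\ne j}}\|\alpha(z_i-z_j)\|^2\Bigr).
\end{equation}
The values of $\alpha$ with $\|6\alpha\|<1/M$ need no estimate beyond
$\Phi\leq1$. They have measure $2/M$, for $M\geq2$, and contribute at most
$4\pi/M^2$ to $\Lambda$.

\subsection{The explicit construction}

We use the following result \cite[Section~3.3]{She21}.

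\begin{theorem}[Sherstov]\label{thm:sherstov}
Given an integer $M\geq2$, one can construct in time polynomial in $\log M$ a
non-empty multiset $Y$ of $O(\log M)$ elements of $\{0,\ldots,M-1\}$ such that
$|\E_{y\in Y}\,e(ay/M)|\leq1/10$ for every integer $a\not\equiv0\pmod M$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Take $M=2^{\lfloor cn\rfloor}$ for a small constant $c$. Repeat the multiset of
Theorem~\ref{thm:sherstov} an even number of times, obtaining $Y$ with
$14400\ln M\leq|Y|=O(\log M)$. Put $d=4|Y|$, and let $z$ consist of one
quadruple $(0,y,2y,3y)$ for each $y\in Y$. If $c$ is small enough, then
$2d\leq n$. Give the $j$th pair the weights $6M+z_j$ and $6M$, give the other
coordinates weight zero, and let $\theta$ be half the total weight. Then
\eqref{eq:pairs} holds with $Z=3(M-1)$, and $t=\frac12\sum_jz_j$.

Because of the even repetition, $z\cdot u-t$ is the difference of two
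independent copies of a random variable $U$ with values in $\{0,\ldots,t\}$.
Hence
\[
 p=\sum_v\Pr(U=v)^2\geq\frac1{t+1}\geq\frac1{dM}.
\]

Suppose that $\|6\alpha\|\geq1/M$. Write $6\alpha=(a+\phi)/M$, where $a$ is an
integer and $|\phi|\leq1/2$. Then $a\not\equiv0\pmod M$. With expectations over
$y\in Y$,
\[
 |\E\,e(-\phi y/M)|
 \geq\E\cos\bigl(2\pi\phi(y/M-\tfrac12)\bigr)
 \geq\E\sin(\pi y/M)
 \geq\E\sin^2(\pi y/M)\geq\frac9{20}.
\]
The last step is Theorem~\ref{thm:sherstov} at frequency one. It follows that
\[
 2\pi\,\E\|6\alpha y\|\geq\E\,|e(ay/M)-e(-\phi y/M)|
 \geq\frac9{20}-\frac1{10},
\]
so $\E\|6\alpha y\|\geq1/20$. For $i\in\{1,2,3\}$ we have
$\|i\alpha y\|\geq\|6\alpha y\|/6$. Thus \eqref{eq:quadruples} gives
\[
 \Phi(\alpha)\leq\exp\Bigl(-\frac1{18}\sum_{y\in Y}\|6\alpha y\|^2\Bigr)
 \leq\exp(-|Y|/7200)\leq M^{-2}.
\]
Therefore $\Lambda\leq(4\pi+2)/M^2<15/M^2$. Lemma~\ref{lem:levels} now yields
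$\BV(f_n)\geq M/(15d(d+2))=2^{\Omega(n)}$.
\end{proof}

\begin{remark}
Every threshold function has a polynomial-size depth-two majority circuit
\cite{GHR92}. By \cite{DPR25}, it can therefore be obtained, by identifying and
fixing variables, from a function with a polynomial-size Boolean
$k$-nearest-neighbour representation. Theorem~\ref{thm:explicit} shows that the
additional variables are essential.
\end{remark}

\subsection{Random weights}

\begin{proof}[Proof of Theorem~\ref{thm:random-weights}]
The upper bound is Proposition~\ref{prop:upper} with $W\leq nM$. For the lower
bound we may assume that $M\geq128$.

With probability tending to one, at least $n/5$ weights exceed $3M/4$. Condition
on the set of their coordinates, put $d=4\lfloor n/40\rfloor$, and pair off the
first $2d$ of them. The paired weights are independent and uniform on the
integers in $(3M/4,M]$, so \eqref{eq:pairs} holds with $Z=M/4$. The $z_j$ are
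independent, and each takes any given integer value in $[-M/8,M/8]$ with
probability at least $1/M$. Fix the unpaired coordinates greedily so that the
sum of $w_i(2x_i-1)$ over them has absolute value at most $M$. Then
$|t-\mu|\leq M$, where $\mu=\frac12\sum_jz_j$.

We use a standard consequence of the formula for a geometric sum. If $y$ is
uniform on an interval of at least $M/64$ integers, then
\begin{equation}\label{eq:geometric}
 |\E\,e(\gamma y)|\leq1-c_1\qquad\text{whenever }\|\gamma\|\geq1/(4M).
\end{equation}

First consider $\Lambda$. Let $\|6\alpha\|\geq1/M$, and let $y$ be uniform on
$[\lfloor M/32\rfloor]$. By \eqref{eq:geometric}, there is an absolute constant
$\eta>0$ such that $\|6\alpha y\|>6\eta$ with probability at least $\eta$. On
this event, the four points $i\alpha y$, $i\in[4]$, of $\mathbb R/\mathbb Z$ are
pairwise more than $\eta$ apart. Given any three arcs of length $\eta$, there is
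therefore an $i\in[4]$ for which $i\alpha y$ avoids them with probability at
least $\eta/4$. The variable $iy$ takes values in $[1,M/8]$, each with
probability at most $64/M$. Hence $\alpha z_j$ avoids the three arcs with
probability at least $\eta/256$.

Expose the variables of a quadruple one at a time. With probability at least
$(\eta/256)^3$, the four points $\alpha z_j$ are pairwise at least $\eta/2$
apart. The factors in \eqref{eq:quadruples} are independent, so
$\E\Phi(\alpha)\leq\exp(-c_2n)$. Integrate over these $\alpha$ and apply
Markov's inequality. If $c$ is small enough, then $\Lambda\leq15/M^2$ with
probability tending to one.

Next, Fourier inversion gives
\[
 p=\int_{-1/2}^{1/2}\cos\bigl(2\pi\alpha(t-\mu)\bigr)
 \prod_{j=1}^d\cos(\pi\alpha z_j)\,d\alpha.
\]
The integrand is non-negative for $|\alpha|\leq1/(4M)$, and at least $1/2$ for
$|\alpha|\leq1/(8M\sqrt d)$. For $|\alpha|>1/(4M)$, its modulus is at most
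$\prod_j|\cos\pi\alpha z_j|$. This product has expectation at most
$\exp(-c_3n)$, by \eqref{eq:geometric} and the identity
\[
 \E\cos^2(\pi\alpha z_j)=\tfrac12\bigl(1+|\E\,e(\alpha w_{a_j})|^2\bigr).
\]
For small $c$, Markov's inequality again shows that $p\geq1/(10M\sqrt d)$ with
probability tending to one. Lemma~\ref{lem:levels} completes the proof.
\end{proof}

\section{Voting complexity of a uniformly random function}
\label{sec:random}

Put $Q=2^n$, and let $F$ be a uniformly random Boolean function on $\cube$.
Anthony \cite[Theorem~7.1]{Ant26} proved that $\BNN(F)/Q$ converges in
distribution. The limit equals $1$ with probability $(1-\exp(-1/2))^2$, and
equals $1/2$ otherwise.

\begin{theorem}[Sharp simultaneous bound]\label{thm:random}
For every $\varepsilon>0$, the following hold with probability tending to one.
\begin{enumerate}
 \item Every voting representation of $F$, for every $k$, has at least
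 $(1/2-\varepsilon)Q$ prototypes.
 \item Every separated representation of $F$, for every $k$, has at least
 $(1-\varepsilon)Q$ prototypes.
\end{enumerate}
Consequently $\min_k\kBNN(F)/Q$ has the same limiting distribution as
$\BNN(F)/Q$, and the constant $1/2$ cannot be increased.
\end{theorem}

As in \cite{Ant26}, we apply a theorem of Sapozhenko \cite{Sap75} to
$g=F\oplus\chi$; see \cite[Theorem~7.3]{Ant26}. It states that, with probability
tending to one, a uniformly random subset of the cube induces one component of
size $(1/2+o(1))Q$ and otherwise only isolated vertices. Hence, with probability
tending to one, $F$ has exactly two non-trivial bichromatic components, one in
each level set of $g$.

Let $R$ be the set of vertices that lie on no bichromatic edge. Then
$\E|R|=Q\cdot2^{-n}=1$, so $|R|\leq\sqrt n$ with probability tending to one.

The main difficulty is that the two components may have different radii. The
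next lemma will show that each label class of prototypes is then almost confined
to one parity class, which halves the information it can carry.

\begin{lemma}[Parity concentration]\label{lem:concentration}
With probability tending to one, the following holds for every parity class $E$,
label $a$, set $A\subseteq\cube$, and integers $h$ and $0\leq\rho\leq n-2$.
Suppose that, for all $x\in E\setminus R$,
\[
 F(x)=a\ \Longrightarrow\ |A\cap B(x,\rho)|\geq h,\qquad
 F(x)\ne a\ \Longrightarrow\ |A\cap B(x,\rho+1)|<h.
\]
Then all but at most $Qn^{-1/4}$ points of $A$ have the same parity.
\end{lemma}

\begin{proof}
Fix $E$, $a$, and $\rho$. We may assume that $F$ takes both values on
$E\setminus R$. Let $\sigma(x)$ be $1$ or $-1$ on $E$ according as $F(x)=a$ or
not, and let it be zero elsewhere. Write $\sigma(T)=\sum_{x\in T}\sigma(x)$.
For fixed $T$ we have $\E|\sigma(T)|\leq\sqrt{|T|}$.

Let $\Sigma(x)$ be the sphere of radius $\rho+1$ about $x$, and let
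$s=\binom n{\rho+1}$ be its size. Put $A'=\{y\in A:\Sigma(y)\subseteq E\}$. The
points of $A\setminus A'$ have the same parity, so it suffices to bound $|A'|$.

Put $u(x)=|A\cap B(x,\rho)|-h$. On $E\setminus R$ we have $\sigma u\geq0$, and
$\sigma(x)u(x)\geq|A\cap\Sigma(x)|$ when $\sigma(x)=-1$. Count the pairs
$(x,y)$ with $y\in A'$, $x\in\Sigma(y)$, and $\sigma(x)=-1$. At most $|R|s$ of
them have $x\in R$, so
\begin{equation}\label{eq:below}
 \sum_{x\in E\setminus R}\sigma(x)u(x)
 \geq\frac12\sum_{y\in A'}\bigl(s-\sigma(\Sigma(y))\bigr)-|R|s.
\end{equation}

For an upper bound, let $K(x)$ be $B(x,\rho)$ if $\rho+1\leq n/2$, and its
complement otherwise. Let $v=|K(x)|$. There is an integer $h'$ such that
$u(x)=\pm(|A\cap K(x)|-h')$, with a sign independent of $x$. Since $u$ takes
both a negative and a non-negative value, $0\leq h'\leq v$, and so $|u|\leq v$.
Exchanging the order of summation gives
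\begin{equation}\label{eq:above}
 \sum_{x\in E\setminus R}\sigma(x)u(x)
 \leq\sum_{y\in\cube}|\sigma(K(y))|+v|\sigma(E)|+|R|v.
\end{equation}
By \eqref{eq:below} and \eqref{eq:above}, $|A'|\leq Y_\rho$, where
\[
 Y_\rho=\frac2s\Bigl(\sum_{y\in\cube}
 \bigl(|\sigma(K(y))|+|\sigma(\Sigma(y))|\bigr)
 +v|\sigma(E)|+|R|(v+s)\Bigr).
\]
This random variable does not depend on $A$ or $h$. As $v,s\leq Q$, we have
$\E Y_\rho\leq6Q(\sqrt v+\sqrt s)/s$. Put $i=\rho+1$. Every layer of $K(x)$ has
at most $s$ points, so $v\leq(\min\{i,n-i\}+1)s$. Therefore
\[
 \sum_{\rho=0}^{n-2}\E Y_\rho
 \leq12Q\sum_{i=1}^{n-1}
 \left(\frac{\min\{i,n-i\}+1}{\binom ni}\right)^{1/2}=O(Qn^{-1/2}).
\]
Indeed, the six outermost terms of the last sum are $O(n^{-1/2})$, and each of
the others is $O(n^{-3/2})$. Markov's inequality, applied for the four choices
of $(E,a)$, proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
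We may assume that $\varepsilon<1/2$, that the component structure is as above
with $|R|\leq\sqrt n$, and that the conclusion of
Lemma~\ref{lem:concentration} holds. Take any voting representation. Deleting
fewer than $n$ vertices does not disconnect the cube, so some edge joins the two
non-trivial components. Their radii are values of $\min\{r_0,r_1\}$, and hence
differ by at most one.

\medskip\noindent
\emph{Equal radii.} Suppose that both radii equal $\rho$. Let $A$ be the set of
prototypes with a given label $a$. Outside $R$, we have $F(x)=a$ precisely when
$|A\cap B(x,\rho)|\geq h_a$. There are $2^{o(Q)}$ choices of $a,\rho,h_a$, the
set $R$, and the values of $F$ on $R$. Thus at most
$2^{QH_2(1/2-\varepsilon/2)+o(Q)}=o(2^Q)$ functions arise in this way with
$|A|\leq(1/2-\varepsilon/2)Q$. With probability tending to one, every
representation with equal radii therefore has size at least $(1-\varepsilon)Q$.

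\medskip\noindent
\emph{Unequal radii.} Let the components $\mathcal C$ and $\mathcal C'$ have
radii $\rho$ and $\rho+1$, so that $\rho\leq n-2$. Again let $A$ be the set of
prototypes labelled $a$. The function $F$ agrees with $\chi$ on one component
and with $1-\chi$ on the other. There is therefore a parity class $E$ such that
$F=a$ on $E\cap\mathcal C$ and $F\ne a$ on $E\cap\mathcal C'$. By
Theorem~\ref{thm:radius}, $r_a=\rho$ on the first set and $r_a=\rho+2$ on the
second. Hence Lemma~\ref{lem:concentration} applies with $h=h_a$.

The number of sets of size at most $(1/4-\varepsilon/2)Q$ that satisfy the
conclusion of that lemma is at most
\[
 2^{(Q/2)H_2(1/2-\varepsilon)+o(Q)}.
\]
Together with $2^{o(Q)}$ further choices, $A$ determines the restriction of $F$
to $E$, which is uniform on $2^{Q/2}$ possibilities. With probability tending to
one, each label therefore has more than $(1/4-\varepsilon/2)Q$ prototypes in
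every such representation. This proves Part~1.

\medskip\noindent
For Part~2 it remains to exclude separated representations with unequal radii.
Let $x\in\mathcal C$ and $x'\in\mathcal C'$ be adjacent. Then
$B(x,\rho)\subseteq B(x',\rho+1)$, and both balls contain exactly $k$
prototypes, so their difference contains none. Put $j=\min\{\rho+2,n-1\}$. Then
$j\in\{\rho+1,\rho+2\}$ and $2\leq j\leq n-1$. No prototype is at distance $j$
from $x$ and $j-1$ from $x'$.

For each $y\in\cube$ and $2\leq j\leq n-1$, fix $n$ disjoint edges between the
spheres of radii $j$ and $j-1$ about $y$. They exist by Hall's theorem, since
the graph between the spheres is biregular and each sphere has at least $n$
points. Call $y$ \emph{exceptional} if, for some $j$ and some $b\in\{0,1\}$, at
most $\sqrt n$ of these edges have $g=b$ at the outer end and $g=1-b$ at the
inner end. Every prototype is exceptional: if $b$ is the value of $g$ on
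$\mathcal C$, the preceding paragraph shows that each such edge meets $R$.

For fixed $y,j,b$, the number of these edges has distribution
$\operatorname{Bin}(n,1/4)$. Thus $y$ is exceptional with probability
$\exp(-\Omega(n))$. With probability tending to one there are only $o(Q)$
exceptional points, which by Part~1 is too few. This proves Part~2.

Finally, $\BNN(F)\leq Q$, so Part~2 gives
$0\leq\BNN(F)-\min_k\kBNN(F)\leq\varepsilon Q$. The last assertions follow from
\cite[Theorem~7.1]{Ant26}.
\end{proof}

\section{Ties and prototypes of low precision}
\label{sec:ties}

We now allow different selections at a point to disagree, and specify how the
tie is resolved. Let $r$ be the $k$th smallest distance from the point to a
prototype. Under the \emph{closed rule}, every prototype within distance $r$ has
one vote. Under the \emph{proportional rule}, the prototypes at distance less
than $r$ have one vote each, and those at distance $r$ share the rest of the $k$
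votes equally. In both cases the output is $1$ if the positive prototypes hold
at least half of the votes.

Both rules agree with the earlier one on separated representations. The
proportional rule averages over selections, so it agrees with the earlier one on
all voting representations. We also allow real prototypes, with Euclidean
distance, on the grid $G_q=\{0,1/q,\ldots,1\}^n$. The Boolean case is $q=1$.
Throughout this section $n=2\ell$.

\begin{theorem}[Inner product]\label{thm:ties}
Suppose that $m$ prototypes in $G_q$ compute $\IP$ under the closed rule or the
proportional rule, for some $k$. Then
\[
 \log_2(mn)\geq c\left(\frac{\sqrt n}{q^2}\right)^{2/5}.
\]
In particular, $m\geq2^{\Omega(n^{1/5})}$ for Boolean prototypes, and
$m\geq2^{\Omega(n^{4\varepsilon/5})}$ if $q\leq n^{1/4-\varepsilon}$ for a fixed
$\varepsilon>0$.
\end{theorem}

Some restriction on the prototypes is necessary, because $\IP$ has
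polynomial-size separated representations with real prototypes \cite{DPR25}.

Like the earlier exponential bounds for small $k$ \cite{HLT22,DPR25}, the proof
ends with Forster's theorem \cite{For02}. This states that a real matrix with
the same signs as $H\in\{\pm1\}^{X\times Y}$ has rank at least
$\sqrt{|X||Y|}/\|H\|_{\mathrm{op}}$. We also need the following form of the
rational approximation method of Newman \cite{New64} and of Beigel, Reingold,
and Spielman \cite{BRS95}.

\begin{lemma}\label{lem:and}
For every integer $L\geq1$ there is a polynomial $\Gamma(t_1,t_2,t_3)$ of degree
at most $6(L+1)$ with the following property. If $1\leq|t_i|\leq2^L$ for each
$i$, then $\Gamma$ is negative when all three $t_i$ are positive, and positive
otherwise.
\end{lemma}

\begin{proof}
Put $\Pi(t)=\prod_{i=0}^L(t+2^i)^2$ and $\psi(t)=\Pi(t)/(\Pi(t)+\Pi(-t))$. For
$1\leq t\leq2^L$, every ratio $|t-2^i|/(t+2^i)$ is at most one, and some ratio
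is at most $1/3$. Hence $9/10\leq\psi(t)\leq1$ and $0\leq\psi(-t)\leq1/10$.
Multiply $5/2-\psi(t_1)-\psi(t_2)-\psi(t_3)$ by its three positive denominators.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ties}]
We may assume that $n$ is large, $q\leq n^{1/4}$, and $m\leq2^n$. Let
$D_j(x,y)$ be $q^2$ times the squared distance from $(x,y)$ to the $j$th
prototype. Then $D_j(x,y)=A_j(x)+B_j(y)$, where each of $A_j,B_j$ is a sum of
$\ell$ terms, one for each coordinate, with integer values in $[0,q^2]$.

Put $\Delta=q^2\sqrt{n\ln(4m)}$. For uniform $x$, Hoeffding's inequality gives
\[
 \Pr(|A_j-\E A_j|>\Delta/2)\leq2\exp\bigl(-\Delta^2/(nq^4)\bigr)=\frac1{2m}.
\]
There is therefore a set $X$ of at least $2^{\ell-1}$ points on which every
$A_j$ is within $\Delta/2$ of its mean. Define $Y$ similarly for the $B_j$. On
$X\times Y$, every $D_j$ is within $\Delta$ of its mean. Hence the $k$th
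smallest $D_j$ is within $\Delta$ of the $k$th smallest mean. It lies in a fixed
set $J$ of at most $2\Delta+1$ integers, whatever the value of $k$.

Let $\sigma_j=\pm1$ according to the label of the $j$th prototype. For integers
$r$, define matrices on $X\times Y$ by
\[
 U_r=\sum_j\mathbf1_{\{D_j\leq r\}},\qquad
 V_r=\sum_j\sigma_j\mathbf1_{\{D_j\leq r\}}.
\]
Each indicator has at most $\Delta+1$ distinct rows, so $U_r$ and $V_r$ have
rank at most $K=m(\Delta+1)$. With all operations taken entrywise, put
\[
 T_{r,1}=2(k-U_{r-1})-1,\qquad T_{r,2}=2(U_r-k)+1,
\]
and
\[
 T_{r,3}=\begin{cases}
 2V_r+1&\text{for the closed rule},\\
 2\bigl((U_r-k)V_{r-1}+(k-U_{r-1})V_r\bigr)+1&\text{for the proportional rule}.
 \end{cases}
\]
These matrices have rank at most $5K^2$, and their entries are odd integers of
absolute value at most $5m^2$. The first two are both positive precisely when
$r$ is the $k$th smallest $D_j$. In that case the third is positive precisely
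when the output is $1$.

Apply Lemma~\ref{lem:and} with $L=\lceil\log_2(5m^2)\rceil$, and form the
entrywise product
\[
 S=\prod_{r\in J}\Gamma(T_{r,1},T_{r,2},T_{r,3}).
\]
One factor is negative where $\IP=1$, and none is negative where $\IP=0$. Thus
$S$ has the signs of $(-1)^{\IP}$ on $X\times Y$. This sign matrix has norm at
most $2^{\ell/2}$, so Forster's theorem gives
$\operatorname{rank}S\geq2^{\ell/2-1}$.

On the other hand, the columns of $T_{r,1},T_{r,2},T_{r,3}$ and the all-ones
vector span a space of dimension at most $16K^2$. Each column of the $r$th
factor is a linear combination of entrywise products of $6(L+1)$ vectors from
that space. The factor therefore has rank at most $(16K^2)^{6(L+1)}$. Rank is
submultiplicative under entrywise products, so
\[
 \frac\ell2-1\leq6(L+1)(2\Delta+1)\log_2(16K^2)
 =O\bigl(q^2\sqrt n\,\log^{5/2}(mn)\bigr).
\]
Rearranging proves the theorem.
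\end{proof}

Under the \emph{ordered rule}, the prototypes are numbered, and the $k$ nearest
are selected with ties broken in favour of the lower number. Theorem~\ref{thm:ties}
does not extend to this rule, because the position of the cut within a tie can
carry information.

\begin{proposition}\label{prop:ordered}
Under the ordered rule, $\IP$ can be computed with $n^{O(1)}$ Boolean
prototypes.
\end{proposition}

\begin{proof}
We may assume that $n$ is large. Write $I=\sum_ix_iy_i=\ell/4+I_1+I_2$, where
$I_j$ is the Fourier component of degree $j$; both are $O(n)$. The operator
$\varphi\mapsto2^{-n}\sum_{s\in B(\,\cdot\,,\ell)}\varphi(s)$ multiplies $I_j$
by $\lambda_j$, where
\[
 \lambda_1=2^{-n}\binom{n-1}\ell=\Theta(n^{-1/2}),\qquad
 \lambda_2=2^{-n}\left(\binom{n-2}\ell-\binom{n-2}{\ell-1}\right)
 =-\Theta(n^{-3/2}).
\]
Put $\beta=2^{-n}\binom n{\ell+1}$, $J=4n^4$, and $\delta=2\beta/J$. Let $\mu$
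have density $1-\delta(I_1/\lambda_1+I_2/\lambda_2)=1+O(n^{-2})$ with respect
to the uniform distribution. For every point $z$, the ball $B(z,\ell)$ has
$\mu$-measure $b-\delta I(z)$, where $b=1/2+o(1)$ does not depend on $z$. The
sphere of radius $\ell+1$ has measure $\beta(1+O(n^{-2}))$.

Take $J$ consecutive batches, each of $n^{12}$ independent samples from $\mu$.
Label the batches $0,1,1,0,0,1,1,0,\ldots$, with period four. With positive
probability the samples are distinct and, by Hoeffding's inequality, the count
of every batch in every such ball and sphere is within $n^7$ of its mean. Put
$H=n^{12}\beta=\Theta(n^{23/2})$ and $k=\lceil n^{12}Jb+H\rceil$.

At a point $z$, the ball $B(z,\ell)$ contains
$n^{12}Jb-2HI(z)+O(n^{11})$ prototypes. All are selected, and their votes cancel
up to $O(n^{11})=o(H)$. The remaining $(2I(z)+1+o(1))H$ places are filled from
the sphere. Up to $o(H)$ prototypes, they go to the members of the first
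$2I(z)+1$ batches that lie on it. Among these batches, label $1$ is ahead by one
batch if $I(z)$ is odd, and behind by one if $I(z)$ is even. The vote therefore
equals $\IP(z)$.
\end{proof}

\section{Open problems}
\label{sec:open}

\paragraph{Threshold functions.}
Theorem~\ref{thm:random-weights} places the exponent of $M$ between one and two,
and does not determine it. For symmetric threshold functions we have only the
upper bound $O(n^4)$. We do not know the least $k$ that permits polynomial size,
or whether separated representations of polynomial size always exist when $n$ is
even.

\paragraph{Random functions.}
Theorem~\ref{thm:random} leaves open whether a random function has any separated
representation with $k\geq2$. It also leaves open whether $\BV(F)/2^n$ obeys the
two-point limit law.

\paragraph{Ties and precision.}
For the closed and proportional rules, we do not know an explicit bound of the
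form $2^{\Omega(n)}$, or a superpolynomial bound for any threshold function. The
least grid size $q$ that permits a polynomial-size representation of $\IP$ is at
least $n^{1/4-o(1)}$, and its order is not determined here. For arbitrary real
prototypes, our methods do not settle the question of Hajnal, Liu, and Tur\'an.

\end{document}
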